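# Root-n Regression with an Unspecified Link for the Marginal Mean of Recurrent Events with Time-Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformation models for the marginal mean of recurrent events require a link function, and estimated effects and predictions depend on its choice. With time-fixed covariates, the link cannot be left unspecified without losing the root-$n$ rate for the regression parameter. We determine when external time-dependent covariates remove this obstacle. Consider any covariate process of bounded variation with a non-lattice initial linear predictor and nondegenerate mean curves. The regression parameter, including its magnitude, the cumulative baseline and the link can be estimated jointly at the root-$n$ rate in supremum norm if and only if no nonzero linear combination of the covariates is a function of time plus a function of the current marginal mean. Otherwise no estimator of the regression parameter converges locally uniformly faster than $(n\log n)^{-1/3}$. If the initial covariates are not collinear, the slow case occurs exactly when the mean also follows a transformation model with time-fixed covariates. The estimator needs no bandwidth, no covariate density and no model for the dependence between recurrent and terminal events. We also obtain confidence bands of root-$n$ width that account for the unknown link.

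## 1 Introduction

The expected number of recurrences is a natural target in clinical studies where death ends the recurrent event process. Ghosh and Lin (2002) proposed a proportional model for this marginal mean, and Cortese and Scheike (2026) studied its efficient estimation. Bellach and Kosorok (2026) extended it to the transformation models of Zeng and Lin (2006), with external time-dependent covariates.

Their asymptotic theory treats the link as known, while their applications select it from two one-parameter families. The choice matters. In their analysis of the STATCOPE trial, the predicted reduction in severe exacerbations is 11.8% under the proportional model and 4.3% under the selected link. In their simulations, coverage of 95% intervals falls to 0.41 under a wrong link. This raises the question whether the link can be left unspecified, like the baseline, without giving up the root-$n$ rate.

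For time-fixed covariates the answer is negative. The direction of the regression parameter can be estimated at the root-$n$ rate, as can suitably normalized versions of the unknown functions (Horowitz, 1996; see also Tang et al., 2023). The magnitude of the parameter, however, is identified only through limiting behavior, such as that near time zero (Ridder, 1990; Abbring and Ridder, 2015). For mixed proportional hazards models this leads to singular information and slower rates (Honoré, 1990; Hahn, 1994; Ishwaran, 1996; Horowitz, 1999), unless the baseline is restricted (Ridder and Woutersen, 2003).

Time-dependent covariates are known to help identification (Heckman and Taber, 1994; Brinch, 2007). The closest estimation result is that of Hausman and Woutersen (2014), who use them to construct a root-$n$ rank estimator for durations recorded in discrete periods. We know of no published result that characterizes the covariate processes permitting root-$n$ estimation in continuous time with both functions unspecified.

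We provide such a characterization. It is qualitative: one only has to exclude an exact additive relation. No invertibility of an information operator is assumed, and the covariate process may have finitely many paths or a continuum of them. The positive result also applies to mixed proportional hazards models and to transformation models for a competing risk.

Section 2 introduces the model and the additive relation, and Section 3 constructs the estimator. Section 4 states the main results, which Section 5 applies to common designs. The proofs are in the Appendix.

## 2 Transformation Models with an Unspecified Link

Let $N^*(t)$ count the recurrences in $[0,t]$, with none after the terminal event time $D$. Let $Z=\{Z(t):0\le t\le\tau\}$ be an external covariate process in $\mathbb R^d$ with law $Q$. We consider the model

$$
E\{N^*(t)\mid Z\}=\mu_\theta(t\mid Z)=\mathcal G\{A_\theta(t,Z)\},\qquad A_\theta(t,z)=\int_0^t e^{\beta^Tz(s)}\,d\Lambda(s). \tag{1}
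$$

All components of $\theta=(\beta,\Lambda,\mathcal G)$ are unknown. The parameter space $\Theta$ requires $\mathcal G'$ and $\lambda=\Lambda'$ to be positive and Lipschitz. A constant factor can be moved between $\Lambda$ and the argument of $\mathcal G$, so we set $\Lambda(\tau)=1$. No normalization is imposed on $\beta$.

Fix $\theta_0\in\Theta$. Write $A=A_{\theta_0}$, and let $\bar y$ be the essential supremum of $A(\tau,Z)$. Values of $\mathcal G_0$ beyond $\bar y$ do not affect the mean. For $y^*<\bar y$ we measure errors by

$$
\|\theta-\tilde\theta\|_{y^*}=|\beta-\tilde\beta|+\sup_{t\le\tau}|\Lambda(t)-\tilde\Lambda(t)|+\sup_{y\le y^*}|\mathcal G(y)-\tilde{\mathcal G}(y)|.
$$

The logarithm of the marginal rate is $\beta^TZ(t)+\log\lambda(t)+\log\mathcal G'\{A_\theta(t,Z)\}$. This suggests when a change in $\beta$ can be offset by changes in the two functions.

**Definition.** The pair $(Q,\theta_0)$ admits an *additive relation* if there are $h\in\mathbb R^d\setminus\{0\}$ and locally bounded Borel functions $a$ on $(0,\bar y)$ and $b$ on $(0,\tau]$ such that

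$$
h^TZ(t)=a\{A(t,Z)\}+b(t)\qquad (Q\times dt)\text{-almost everywhere}. \tag{2}
$$

For time-fixed covariates, $\beta_0^TZ=\log A(t,Z)-\log\Lambda_0(t)$ is such a relation.

The model conditions are listed in Section A.1. Besides regularity, they require that $\beta_0^TZ(0)$ is non-lattice and that the mean curves do not all meet at a positive time. The first requirement holds if $\beta_0^TZ(0)$ has a continuous component. It also holds for almost every $\beta_0$ whenever $Z(0)$ is not concentrated on a line. Indeed, for three affinely independent support points, the ratio of the two contrasts is rational only on a countable union of hyperplanes.

## 3 Cumulative Residual Criterion for the Marginal Mean

Let $C$ be an independent censoring time, and put $N(t)=N^*(t\wedge C)$. We observe $n$ independent copies of $\{N,D\wedge C,1(D\le C),Z\}$. With $\widehat S_c$ the Kaplan–Meier estimator of $S_c(t)=P(C\ge t)$, define

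$$
\widehat N_i(t)=\int_0^t\widehat S_c(s)^{-1}\,dN_i(s),\qquad T_\theta(y,z)=\sup\{t\le\tau:A_\theta(t,z)\le y\}.
$$

Let $f_1,f_2,\ldots$ be functions of the covariate path, bounded by one, whose span is dense in $L^1(Q)$. One choice that works for every $Q$ consists of the sines and cosines of rational linear combinations of the coordinates of $Z$ at rational multiples of $\tau$.

We accumulate each subject's residuals until time $t$, or until the fitted index reaches $y$ if that happens earlier. With $\sigma_i=t\wedge T_\theta(y,Z_i)$, put

$$
\xi_n(\theta;k,t,y)=\frac1{nk}\sum_{i=1}^n f_k(Z_i)\{\widehat N_i(\sigma_i)-\mu_\theta(\sigma_i\mid Z_i)\},\qquad d_n(\theta)=\sup_{k,t,y}|\xi_n(\theta;k,t,y)|.
$$

The estimator $\widehat\theta_n$ is any element of $\Theta$ with $d_n(\widehat\theta_n)\le\inf_\Theta d_n+1/n$.

Cumulative residuals were used for model checking by Lin et al. (2000). Estimation by minimizing cumulated moment conditions follows Domínguez and Lobato (2004). Here both directions of accumulation are used: stopping at a fixed time evaluates $\Lambda$ at a point, and stopping at a fixed index evaluates $\mathcal G$ at a point.

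## 4 Asymptotic Properties and Confidence Regions

Conditions M1)–M5) are assumed unless stated otherwise. Let $\mathcal P(\theta)$ be the set of laws that have covariate law $Q$, satisfy (1) with parameter $\theta$, and satisfy M3). Probabilities are outer probabilities where necessary.

### 4.1 Root-n Estimation

**Theorem 1.** *Suppose that $(Q,\theta_0)$ admits no additive relation. For every $y^*<\bar y$ there is a neighborhood $\mathcal N$ of $\theta_0$ in $\Theta$ such that*

$$
\lim_{L\to\infty}\limsup_{n\to\infty}\ \sup_{\theta\in\mathcal N}\ \sup_{P\in\mathcal P(\theta)}P\bigl(\sqrt n\,\|\widehat\theta_n-\theta\|_{y^*}>L\bigr)=0.
$$

Integration by parts gives, for a constant $L_0$,

$$
|\mu_{\tilde\theta}(t\mid z)-\mu_\theta(t\mid z)|\le L_0\|\tilde\theta-\theta\|_{y^*}\qquad\text{whenever }A_\theta(t,z)\le y^*. \tag{3}
$$

This holds for every path $z$ obeying the bound in M2). Individualized predictions therefore converge uniformly at the root-$n$ rate, even for covariate histories that never occur in the study.

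### 4.2 Necessity of the Condition

**Theorem 2.** *(a) Suppose that $(Q,\theta_0)$ admits an additive relation and that the bounds in M1) are strict at $\theta_0$. There is $c_0>0$ such that, for every neighborhood $\mathcal N$ of $\theta_0$,*

$$
\liminf_{n\to\infty}\ \inf_{\check\beta_n}\ \sup_{\theta\in\mathcal N}\ \sup_{P\in\mathcal P(\theta)}P\bigl\{|\check\beta_n-\beta|\ge c_0(n\log n)^{-1/3}\bigr\}\ge\frac14,
$$

*where the infimum is over all estimators. The bound holds even for Poisson processes without death or censoring and with $Q$ known.*

*(b) If $\operatorname{cov}\{Z(0)\}$ is nonsingular, there is an estimator of $\beta$ with error $O_p(n^{-1/3})$, uniformly over $\theta\in\Theta$ and $P\in\mathcal P(\theta)$.*

Thus there is a gap. With non-collinear initial covariates, the local minimax rate for $\beta$ is either $n^{-1/2}$ or, up to a logarithmic factor, $n^{-1/3}$. The next result says which of the two applies.

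**Theorem 3.** *Let $\operatorname{cov}\{Z(0)\}$ be nonsingular. Then $(Q,\theta_0)$ admits an additive relation if and only if there are increasing, locally bi-Lipschitz functions $g$ on an open interval and $H$ on $(0,\tau]$ such that, almost surely,*

$$
\mu_{\theta_0}(t\mid Z)=g\{H(t)+\beta_0^TZ(0)\}\qquad(0<t<\tau). \tag{4}
$$

In this setting, the known obstacle for time-fixed covariates is the only obstacle.

### 4.3 Confidence Regions

Let $\widehat c_n$ be the $(1-\alpha)$-quantile of $\sqrt n\sup_{\theta,k,t,y}|\xi_n^*-\xi_n|$, where $\xi_n^*$ is computed from a bootstrap sample of subjects. Fix $\varepsilon_0>0$. In the spirit of Stock and Wright (2000), invert the criterion:

$$
\mathcal C_n=\{\theta\in\Theta:\sqrt n\,d_n(\theta)\le\widehat c_n+\varepsilon_0\}.
$$

**Theorem 4.** *Let $P\in\mathcal P(\theta_0)$. Under M1)–M3) alone, $\liminf_nP(\theta_0\in\mathcal C_n)\ge1-\alpha$. Under the conditions of Theorem 1, in addition, $\sup_{\theta\in\mathcal C_n}\|\theta-\theta_0\|_{y^*}=O_p(n^{-1/2})$.*

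By (3), the range of $\mu_\theta(t\mid z)$ over $\mathcal C_n$ is then a band of root-$n$ width, simultaneous in $t$ and $z$ with $A(t,z)\le y^*$. No link is selected, so no adjustment for selection is needed.

## 5 Application to Common Study Designs

*Varying exposures and crossovers.* Let $\operatorname{cov}\{Z(0)\}$ be nonsingular. Under (4), the path of $\beta_0^TZ(t)$ on $[0,\tau)$ is determined by $Z(0)$. Theorem 1 therefore applies as soon as $\beta_0^TZ(t)$ is not a function of $Z(0)$ for some $t<\tau$. One randomized crossover of an effective treatment at a fixed interior time is enough.

*Delayed treatment.* Let $Z(t)=(X,1\{t\ge S\})$ with $S>0$, and write $\beta_0=(\beta_1,\beta_2)$. Suppose that $\operatorname{cov}(X)$ is nonsingular, that $\beta_1^TX$ is non-lattice, and that $P(S<\tau\mid X)$ and $P(S>\tau\mid X)$ are positive. Theorem 3 does not apply, because nobody is treated initially. We show in Section A.7 that root-$n$ estimation is possible exactly when $\beta_2\ne0$.

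*Survival and competing risks data.* In a mixed proportional hazards model with frailty $\zeta>0$ independent of $Z$, the process $N^*(t)=1(D\le t)$ satisfies (1) with $\mathcal G(y)=1-Ee^{-\zeta y}$. If $E\zeta^2<\infty$ and there is no additive relation, Theorem 1 gives root-$n$ estimators of $\beta$ and $\Lambda$ in continuous time, with the baseline and the frailty law unspecified. Counting failures from one cause gives the same conclusion for the subdistribution models of Bellach et al. (2019) with an unknown link.

## 6 Discussion

With time-fixed covariates, root-$n$ precision for the magnitude of $\beta$ comes from the assumed family of links. With covariates that exclude (2), the data supply this precision and also determine the link at the same rate.

The constants in Theorem 1 depend on the design and may be large when the covariates vary little over time. We have not derived a limit distribution or an efficiency property for $\widehat\theta_n$, nor an efficient algorithm for the minimization. The results require independent censoring and covariate paths known up to $\tau$, as for environmental exposures and protocol schedules. The case of a lattice initial predictor is not covered.

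## A Appendix

### A.1 Model Conditions

Let $\|f\|_{\rm L}$ be the sum of the supremum norm and the Lipschitz constant of $f$. Let $\mathrm{TV}(f,J)$ be the total variation of $f$ on $J$.

**M1)** $\Theta$ consists of all $\theta$ with $\Lambda(0)=\mathcal G(0)=0$, $\Lambda(\tau)=1$, $|\beta|\le M$, $\|\log\lambda\|_{\rm L}\le M$ on $[0,\tau]$, and $\|\log\mathcal G'\|_{\rm L}\le M$ on $[0,\infty)$.

**M2)** The path $Z$ is observed on $[0,\tau]$, is right-continuous, and satisfies $|Z(0)|+\mathrm{TV}(Z,[0,\tau])\le M$.

**M3)** $C$ is independent of $(N^*,D,Z)$, and $D$ has no atoms in $[0,\tau]$. Both $P(C\ge\tau)$ and $P(D\ge\tau)$ are at least $1/M_1$, and $E[\{N^*(t)-N^*(s)\}^2\mid Z]\le M_1|t-s|$.

**M4)** $\beta_0^TZ(0)$ is not concentrated on a set of the form $x+p\mathbb Z$.

**M5)** For every $t\in(0,\tau]$, $A(t,Z)$ is not almost surely constant.

We equip $\Theta$ with convergence of $\beta$ and locally uniform convergence of $\lambda$ and $\mathcal G'$, under which it is compact. Any link with a positive, locally Lipschitz derivative satisfies M1) for large $M$ after linear continuation beyond $\bar y$. We take $M_1$ large enough that Poisson processes with means (1), with $D=\infty$ and $C=\tau$, satisfy M3).

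Write $c(t,z)=\exp\{\beta_0^Tz(t)\}$. Let $c_-(t,z)$ and $c_+(t,z)$ be the smaller and the larger of $c(t-,z)$ and $c(t,z)$, where $z(0-)=z(0)$. Derivatives are right derivatives, and $\lesssim$ denotes inequality up to a constant.

Let $\mathcal Z$ be the support of $Q$ in the Skorohod topology. Its elements obey the bound in M2), and every subset of probability one is dense in it. If $z_m\to z$ in $\mathcal Z$ and $t_m\to t$, then $A(\cdot,z_m)\to A(\cdot,z)$ uniformly and

$$
\liminf c_-(t_m,z_m)\ge c_-(t,z),\qquad\limsup c_+(t_m,z_m)\le c_+(t,z). \tag{5}
$$

For continuous $U$, integration by parts gives $|\int_s^tc\,dU|\lesssim\sup_{[s,t]}|U|$. Approximating $U$ by smooth functions shows that this integral is continuous in $z\in\mathcal Z$.

Call $y^*$ *admissible* if $\inf_{\mathcal Z}A(\tau,z)<y^*<\bar y$. Such values exist by M5).

### A.2 Transitions between Mean Curves

For $z,z'\in\mathcal Z$, define the *transition* $\phi$ and, for $h\in\mathbb R^d$, its *increment* $r_\phi^h$ by

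$$
\phi\{A(t,z)\}=A(t,z'),\qquad r^h_\phi\{A(t,z)\}=h^T\{z'(t)-z(t)\}.
$$

We say that this step is taken at time $t$. Transitions are increasing and bi-Lipschitz, they fix $0$, and their inverses are transitions. Increments have bounded variation, and $\log\phi'=r_\phi^{\beta_0}$.

A *word* $w$ is a finite sequence of transitions, acting by composition near $0$. Its increment $r_w^h$ is the sum of the increments of its steps. Put $q(w)=\log w'(0)$. By M4), the numbers $q(w)$ form a dense subgroup of $\mathbb R$.

Fix a transition $\varphi$ with $q(\varphi)=-p<0$. Fix $0<\varepsilon<\inf_{\mathcal Z}A(\tau,z)$ such that $\varphi'\le e^{-p/2}$ on $[0,\varepsilon]$. Let $\mathcal W$ be the set of words with $-p<q(w)<0$.

**Lemma 1.** *Every $y\in(0,\bar y)$ is carried into $(0,\varepsilon)$ by finitely many transitions, each of which lowers the level and is taken at a time before $\tau$.*

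*Proof.* Write $y=A(t,z)$ with $0<t<\tau$. By M5) there is $z'$ with $A(t,z')\ne y$. If $A(t,z')<y$, pass from $z$ to $z'$. Otherwise $y=A(t',z')$ for some $t'<t$, and passing from $z'$ to $z$ lowers the level. The same transition lowers all nearby levels by a fixed amount. Compactness of $[\varepsilon,y]$ completes the proof. ∎

The next lemma adapts a device from the rigidity theory of groups of conformal maps. Conjugation by high powers of a contraction replaces a map by its linear part in Koenigs' coordinate (Ilyashenko and Yakovenko, 2008). We use Denjoy's bounded variation estimate in place of analyticity.

**Lemma 2.** *For $w\in\mathcal W$ and large $m$, the word $w_m=\varphi^{-m}\circ w\circ\varphi^m$ is defined on $(0,\varepsilon]$, and $\varphi(y)\le w_m(y)\le y$. Moreover:*

*(a) $r^h_{w_m}=R_m+r_w^h\circ\varphi^m$. For every compact interval $J\subset(0,\varepsilon]$, both $\sup|R_m|$ and $\mathrm{TV}(R_m,J)$ are bounded independently of $w$ and $m$.*

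*(b) There is an increasing, locally bi-Lipschitz bijection $K:(0,\varepsilon]\to(0,1]$, with $K\circ\varphi=e^{-p}K$ and $\log K'$ locally of bounded variation, such that $w_m\to\Phi_{q(w)}$ locally uniformly along a fixed subsequence. Here $\Phi_q(y)=K^{-1}\{e^qK(y)\}$.*

*(c) If a real function $\chi$ of words is additive under composition, changes sign under inversion and is bounded on $\mathcal W$, then $\chi=\kappa q$ for a constant $\kappa$.*

*Proof.* Near $0$ we have $\varphi(x)\le w(x)\le x$, which gives the first assertion. The decomposition in (a) holds with

$$
R_m(y)=\sum_{j<m}\bigl[r_\varphi^h\{\varphi^j(y)\}-r_\varphi^h\{\varphi^j(w_my)\}\bigr].
$$

The intervals $[\varphi^j(w_my),\varphi^j(y)]$ have disjoint interiors, so $|R_m|\le\mathrm{TV}(r_\varphi^h,[0,\varepsilon])$. If $J\subset[\varphi^l(\varepsilon),\varepsilon]$, then

$$
\sum_{j\ge0}\mathrm{TV}(r_\varphi^h,\varphi^jJ)\le l\,\mathrm{TV}(r_\varphi^h,[0,\varepsilon]). \tag{6}
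$$

Applying (6) to $J$ and to $w_mJ$ proves (a).

For (b), put $K_m=\varphi^m/\varphi^m(\varepsilon)$. By (6) with $h=\beta_0$, the variation of $\log K_m'$ on compact intervals is bounded in $m$. Since $K_m(\varepsilon)=1$ and $K_m(\varphi\varepsilon)\to e^{-p}$, the functions $\log K_m'$ are also locally uniformly bounded. Helly's theorem gives a subsequence along which $K_m'$ converges pointwise and $K_m\to K$ locally uniformly. The identity

$$
K_m(w_my)=K_m(y)\,\frac{w(\varphi^my)}{\varphi^my}
$$

then yields $w_m\to\Phi_{q(w)}$. The same identity with $w=\varphi$ gives $K\circ\varphi=e^{-p}K$, so $K$ maps onto $(0,1]$.

For (c), composing with a fixed word whose $q$ is close to $-p/2$ shows that $\chi$ is bounded on $\{|q|<p/4\}$. Taking powers shows that $q(w)=0$ implies $\chi(w)=0$. Thus $\chi$ is an additive function of $q$ on a dense subgroup and is bounded near zero. Such a function is linear. ∎

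### A.3 Regularity in the Linearized Model

Normalized differences of parameters will have limits that are known only to be continuous. We show that such limits can be differentiated.

**Lemma 3.** *Let $y^*$ be admissible, and let $V$ on $(0,y^*)$ and $U$ on $(0,\tau]$ be continuous. Suppose that, for all $z\in\mathcal Z$ and $0<s<t$ with $A(t,z)<y^*$,*

$$
V\{A(t,z)\}-V\{A(s,z)\}=\int_s^tc\,dU+\int_s^th^Tz\,dA. \tag{7}
$$

*Then $dV=a\,dy$ and $dU=-b\,d\Lambda_0$, where $a$ and $b$ are locally of bounded variation on $(0,y^*)$ and $(0,\tau]$. For every $z\in\mathcal Z$, (2) holds for almost all $t$ with $A(t,z)<y^*$. Furthermore, $(h-\kappa\beta_0)^Tz(0)$ is constant on $\mathcal Z$ for some $\kappa$. If $h=0$, then $a$ and $-b$ equal the same constant.*

Conversely, suppose that (2) holds almost everywhere on $\{A<y^*\}$ with locally bounded $a$ and $b$. Integration gives (7) for almost all $z$, and continuity extends it to $\mathcal Z$. The lemma therefore applies to such relations as well.

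*Proof.* Consider signed measures $\nu$ whose density $\omega$ has bounded variation and compact support in $(0,y^*)$. Put $V[\nu]=\int\omega\,dV=-\int V\,d\omega$. This functional is continuous under weak convergence of measures whose densities have uniformly bounded variation and a common compact support. This is clear for smooth $V$ and follows in general by uniform approximation.

Let $\phi$ be the transition from $z$ to $z'$. Suppose that $\nu$ is supported in its domain and that the image measure $\phi_*\nu$ is supported in $(0,y^*)$. Both measures are images of one measure on the time axis, with density $\omega_0=\omega\{A(\cdot,z)\}c(\cdot,z)$ relative to $\Lambda_0$. By (7),

$$
V[\nu]=\int\omega_0\,dU+\int h^Tz\,\omega_0\,d\Lambda_0,
$$

and the same formula holds for $\phi_*\nu$ with $z'$ in place of $z$. Hence

$$
V[\phi_*\nu]-V[\nu]=\int r_\phi^h\,d\nu. \tag{8}
$$

Now let $\nu$ be supported in a compact interval $J\subset(0,\varepsilon)$, and let $w\in\mathcal W$. By Lemma 2(a) with $h=\beta_0$, the densities of $(w_m)_*\nu$ have uniformly bounded variation. Apply (8) along $w_m$ and pass to the subsequence in Lemma 2(b):

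$$
V[(\Phi_{q(w)})_*\nu]-V[\nu]=\lim_m\int R_m\,d\nu+r_w^h(0)\,\nu(J). \tag{9}
$$

Suppose that $\nu(J)=0$, and let $F_\nu$ be the distribution function of $\nu$. Integration by parts and Lemma 2(a) give

$$
|V[(\Phi_q)_*\nu]-V[\nu]|\lesssim\sup|F_\nu| \tag{10}
$$

for a dense set of $q\in[-p,0]$, and by continuity for all such $q$.

The average $\bar\nu=p^{-1}\int_{-p}^0(\Phi_q)_*\nu\,dq$ has density

$$
\bar\omega(y)=\frac{K'(y)}{pK(y)}\,\nu\{x:\varphi(x)\le y\le x\}.
$$

This density is supported in a fixed compact set. Its variation is $\lesssim|\nu|(J)$, and its supremum norm is $\lesssim\sup|F_\nu|$. Averaging (10) gives

$$
|V[\nu]|\lesssim|V[\bar\nu]|+\sup|F_\nu|.
$$

The variation bound on $\bar\omega$ yields $|V[\nu]|\lesssim|\nu|(J)$. Taking for $\nu$ the difference of two uniform distributions shows that $V$ is Lipschitz on $J$. Thus $V$ is locally Lipschitz on $(0,\varepsilon)$, with derivative $a$.

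The supremum bound on $\bar\omega$ now yields $|\int aF'\,dy|\lesssim\sup|F|$ for smooth $F$ supported in $J$. Hence $a$ has a version that is locally of bounded variation.

If $h=0$, the right side of (9) vanishes for every $\nu$. Then $a\circ\Phi_q=a$ almost everywhere for each $q\in[-p,0]$. In the coordinate $\log K$ the maps $\Phi_q$ are translations, so $a$ is constant on $(0,\varepsilon)$.

By Lemma 1 and (8), these conclusions extend to a neighborhood of every point of $(0,y^*)$. Applying (7) to a path with $A(\tau,z)<y^*$ gives the assertions about $U$. Differentiating (7) gives (2).

Finally, (9) with a fixed probability measure $\nu$ shows that $w\mapsto r_w^h(0)$ is bounded on $\mathcal W$. By Lemma 2(c) it equals $\kappa q(w)$, which is the assertion about $z(0)$. ∎

**Lemma 4.** *If there is no additive relation, then for all $y^*$ sufficiently close to $\bar y$ there is no relation (2) with $h\ne0$ on $\{A<y^*\}$.*

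*Proof.* The vectors $h$ admitting a relation on $\{A<y^*\}$ form a linear space that decreases as $y^*$ increases. If none of these spaces is trivial, they contain a common $h\ne0$. By the last assertion of Lemma 3, the corresponding pairs $(a,b)$ agree on their common domains up to an additive constant. After adjusting the constants, they combine into a relation on $(0,\bar y)$. ∎

### A.4 The Stability Inequality

When the true parameter is $\tilde\theta$, the population version of $d_n(\theta)$ is

$$
d(\theta,\tilde\theta)=\sup_{k,t,y}k^{-1}\bigl|E\bigl[f_k(Z)\,(\mu_{\tilde\theta}-\mu_\theta)\{t\wedge T_\theta(y,Z)\mid Z\}\bigr]\bigr|.
$$

**Proposition 1.** *If there is no additive relation, then for every $y^*<\bar y$ there are a neighborhood $\mathcal N$ of $\theta_0$ and $L<\infty$ such that*

$$
\|\theta-\tilde\theta\|_{y^*}\le L\,d(\theta,\tilde\theta)\qquad(\theta\in\Theta,\ \tilde\theta\in\mathcal N).
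$$

*Proof.* We may increase $y^*$ so that it is admissible and Lemma 4 applies. If the assertion fails, there are $\tilde\theta_n\to\theta_0$ and $\theta_n\in\Theta$ with

$$
\delta_n=\|\theta_n-\tilde\theta_n\|_{y^*}>0,\qquad d(\theta_n,\tilde\theta_n)=o(\delta_n).
$$

*Step 1: Identification.* Along a subsequence, $\theta_n\to\theta_1\in\Theta$. Since $\delta_n$ is bounded, taking $y$ large in the definition of $d$ shows that $\mu_{\theta_1}=\mu_{\theta_0}$ almost surely. Thus $A_{\theta_1}=\psi(A)$ with $\psi=\mathcal G_1^{-1}\circ\mathcal G_0$. Differentiation gives

$$
(\beta_1-\beta_0)^TZ(t)=\log\psi'\{A(t,Z)\}-\log\{\lambda_1(t)/\lambda_0(t)\}.
$$

There is no additive relation, so $\beta_1=\beta_0$. By Lemma 3, $\lambda_1/\lambda_0$ is constant, and it equals one by the normalization. Consequently $\mathcal G_1=\mathcal G_0$ on $[0,\bar y]$. In particular, $\delta_n\to0$ and $A_n:=A_{\theta_n}\to A$ uniformly.

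*Step 2: Linearization.* Define

$$
h_n=\frac{\tilde\beta_n-\beta_n}{\delta_n},\qquad U_n=\frac{\tilde\Lambda_n-\Lambda_n}{\delta_n},\qquad V_n=\frac{\mathcal G_n-\tilde{\mathcal G}_n}{\delta_n\mathcal G_0'}\quad\text{on }[0,y^*].
$$

Then

$$
|h_n|+\sup|U_n|+\sup|\mathcal G_0'V_n|=1,\qquad U_n(0)=U_n(\tau)=V_n(0)=0. \tag{11}
$$

On $\{A_n\le y^*\}$, define the uniformly bounded functions

$$
F_n(t,z)=\int_0^tc\,dU_n+\int_0^th_n^Tz\,dA-V_n\{A_n(t,z)\}.
$$

By M2) and integration by parts, the first two terms equal $(A_{\tilde\theta_n}-A_n)/\delta_n+o(1)$. Write

$$
\mu_{\tilde\theta_n}-\mu_{\theta_n}=\tilde{\mathcal G}_n(A_{\tilde\theta_n})-\tilde{\mathcal G}_n(A_n)+(\tilde{\mathcal G}_n-\mathcal G_n)(A_n).
$$

The mean value theorem shows that this is $\delta_n\mathcal G_0'(A_n)\{F_n+o(1)\}$, uniformly on $\{A_n\le y^*\}$.

Let $(t_n,y_n)\to(t,y)$ in $[0,\tau]\times[0,y^*]$. At time $t_n\wedge T_{\theta_n}(y_n,Z)$, the factor $\mathcal G_0'(A_n)$ converges uniformly to $\mathcal G_0'\{A(t,Z)\wedge y\}$, which is bounded away from zero. Since $d(\theta_n,\tilde\theta_n)=o(\delta_n)$ and the $f_k$ have dense span,

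$$
E\bigl[f(Z)\,F_n\{t_n\wedge T_{\theta_n}(y_n,Z),Z\}\bigr]\to0\qquad\text{for every }f\in L^1(Q). \tag{12}
$$

*Step 3: Transport of oscillations.* Define the limiting local oscillation

$$
u(t)=\lim_{\eta\downarrow0}\limsup_n\ \sup\{|U_n(s)-U_n(s')|:|s-t|\le\eta,\ |s'-t|\le\eta\}.
$$

Define $v$ on $[0,y^*]$ from $V_n$ in the same way. Both functions are bounded and upper semicontinuous. We claim that, for every $z\in\mathcal Z$,

$$
\begin{aligned}
c_-(t,z)\,u(t)&\le v\{A(t,z)\}&&\text{if }A(t,z)<y^*,\\
v\{A(t,z)\}&\le c_+(t,z)\,u(t)&&\text{if }A(t,z)\le y^*\text{ and }t<\tau.
\end{aligned} \tag{13}
$$

Let $s_n,t_n\to t$. The variation of $c(\cdot,z)$ on shrinking open intervals adjacent to $t$ tends to zero. Therefore

$$
\int_{s_n}^{t_n}c\,dU_n=c_{1n}\{U_n(t_n)-U_n(t)\}+c_{2n}\{U_n(t)-U_n(s_n)\}+o(1),
$$

with $c_{1n},c_{2n}\in\{c_-(t,z),c_+(t,z)\}$. Each of the two differences, and also their sum, is asymptotically at most $u(t)$ in absolute value. This has two consequences.

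* The upper limit of the absolute value of the integral is at most $c_+(t,z)u(t)$.
* If $U_n(t_n)-U_n(s_n)\to u(t)$, both differences are asymptotically nonnegative, and the lower limit of the integral is at least $c_-(t,z)u(t)$.

Fix $t$, and choose $s_n,t_n$ as in the second case along a subsequence. Let $B$ be an event, determined by $Z$, contained in $\{A(t,Z)<y^*-\eta\}$ for some $\eta>0$. Subtracting (12) at $(s_n,y^*)$ from (12) at $(t_n,y^*)$ gives

$$
E\Bigl[1_B\int_{s_n}^{t_n}c\,dU_n\Bigr]=E\bigl[1_B\bigl(V_n\{A_n(t_n,Z)\}-V_n\{A_n(s_n,Z)\}\bigr)\bigr]+o(1).
$$

Fatou's lemma, applied to both sides, yields $u(t)E\{1_Bc_-(t,Z)\}\le E[1_Bv\{A(t,Z)\}]$. Thus the first inequality in (13) holds almost surely for this $t$. By (5) and the upper semicontinuity of $v$, it holds on $\mathcal Z$.

For the second inequality, fix $y\le y^*$. Along a subsequence, choose $x_n,y_n\to y$ with $V_n(y_n)-V_n(x_n)\to v(y)$. Let $B\subset\{A(\tau,Z)>y+\eta\}$, and use (12) at $(\tau,x_n)$ and $(\tau,y_n)$. On $B$, the stopped values of $A_n$ are eventually exactly $x_n$ and $y_n$, and both stopping times tend to $T=T_{\theta_0}(y,Z)$. Hence

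$$
v(y)P(B)\le E\{1_Bc_+(T,Z)u(T)\}.
$$

The resulting almost sure inequality extends to all $z\in\mathcal Z$ with $A(\tau,z)>y$, by (5) and the upper semicontinuity of $u$. This proves (13).

*Step 4: The oscillations vanish.* At $t=0$, (13) reads $v(0)=c(0,z)u(0)$. Since $c(0,z)$ is not constant, $u(0)=v(0)=0$.

Suppose that $u$ or $v$ is not identically zero. Using a path with $A(\tau,z)<y^*$, we obtain $v(y_0)>0$ for some $y_0\in(0,y^*]$.

Consider a transition $\phi$ from $z$ to $z'$, taken at a time $t<\tau$, with $y\le y^*$ and $\phi(y)<y^*$. By (13),

$$
v\{\phi(y)\}\ge e^{-j}\phi'(y)v(y), \tag{14}
$$

where $j$ is the sum of the absolute jumps of $\beta_0^Tz$ and $\beta_0^Tz'$ at $t$. By Lemma 1 we may therefore assume that $y_0<\varepsilon$.

Apply (14) along $w_m$ for $w\in\mathcal W$. The $m$ descending steps occur at distinct times, so their jump terms sum to at most $2M^2$. The same holds for the $m$ ascending steps. The finitely many steps of $w$ occur at times tending to zero, so their jump terms tend to zero. Finally, Lemma 2(a) bounds $w_m'(y_0)$ from below.

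Hence there is $\gamma>0$, independent of $w$, such that $v(w_my_0)\ge\gamma v(y_0)$ for large $m$. Lemma 2(b) and upper semicontinuity give

$$
v\{\Phi_q(y_0)\}\ge\gamma v(y_0),
$$

first for a dense set of $q\in[-p,0]$ and then for all such $q$. Thus $v$ is bounded away from zero on $[\varphi(y_0),y_0]$.

Applying (14) to $\varphi$, to $\varphi^{-1}$, and to the inverses of the steps in Lemma 1, we find that $v$ is locally bounded away from zero on $(0,y^*)$. By (13), $u$ is bounded away from zero on every interval $[t_1,\tau)$ with $t_1>0$. At continuity points of $z$, (13) now becomes

$$
\beta_0^Tz(t)=\log v\{A(t,z)\}-\log u(t).
$$

This is a relation (2) on $\{A<y^*\}$, and $\beta_0\ne0$ by M4). It contradicts Lemma 4. Therefore $u$ and $v$ vanish identically.

*Step 5: Conclusion.* By Step 4, the sequences $U_n$ and $V_n$ are asymptotically equicontinuous. Along a subsequence, $(h_n,U_n,V_n)$ converges uniformly to some $(h,U,V)$, with $U$ and $V$ continuous.

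By (12) and continuity in $z$, the limit satisfies (7). Lemmas 3 and 4 give $h=0$, and then $U=\kappa\Lambda_0$ and $V(y)=\kappa y$ for a constant $\kappa$. Since $U(\tau)=0$, we have $\kappa=0$. This contradicts (11). ∎

### A.5 Proofs of Theorems 1 and 4

We use two standard results.

* For a class with a square-integrable envelope, a finite $L^2$ bracketing integral implies the Donsker property. It also bounds the expected supremum of the empirical process, up to a universal constant (van der Vaart, 1998, Theorem 19.5 and Corollary 19.35).
* With $S_D$ the survival function of $D$, the probability that $\sqrt n\sup S_D|\widehat S_c-S_c|$ exceeds $x$ is at most $2.5\exp(-2x^2+L_1x)$ for a universal $L_1$ (Bitouzé et al., 1999).

Let $N^w(t)=\int_0^tS_c^{-1}\,dN$ and $\sigma=t\wedge T_\theta(y,Z)$. Only a bounded range of $y$, and of the argument of $\mathcal G$, is relevant. The functions $\Lambda$ and $\mathcal G$ have uniformly Lipschitz derivatives there. The indices $(\theta,t,y)$ therefore have a $\delta$-net in supremum norm whose logarithmic size is $O(\delta^{-1/2})$.

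Within a cell of the net, $\sigma$ changes by $O(\delta)$ uniformly in $Z$, because $A_\theta$ has slope bounded away from zero. Monotonicity and M3) give brackets for $N^w(\sigma)$ of $L^2$ size $O(\delta^{1/2})$. The functions $\mu_\theta(\sigma\mid Z)$ change by $O(\delta)$. At bracket size of order $\eta$, all indices $k>1/\eta$ fit into one bracket. Hence the class

$$
k^{-1}f_k(Z)\{N^w(\sigma)-\mu_\theta(\sigma\mid Z)\}
$$

has bracketing entropy $O(1/\eta)$, uniformly over the laws considered.

Under the true parameter $\tilde\theta$, $E\{N^w(\sigma)\mid Z\}=\mu_{\tilde\theta}(\sigma\mid Z)$. Replacing $N_i^w$ by $\widehat N_i$ changes the averages by at most

$$
\sup|\widehat S_c^{-1}-S_c^{-1}|\;n^{-1}\sum_iN_i(\tau)=O_p(n^{-1/2}).
$$

Thus, with $\xi$ the population version of $\xi_n$, we have $\Delta_n:=\sup|\xi_n-\xi|=O_p(n^{-1/2})$ uniformly. Since $d(\tilde\theta,\tilde\theta)=0$,

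$$
d(\widehat\theta_n,\tilde\theta)\le2\Delta_n+1/n.
$$

Proposition 1 proves Theorem 1.

For Theorem 4, let $X_n(t)$ be the average of $k^{-1}f_k(Z_i)N_i(\sigma_i)$, and let $X$ be its expectation. The underlying class is Donsker by the same brackets. The first part of $\xi_n$ is $\int_0^t\widehat S_c^{-1}\,dX_n$. The cross term

$$
\int_0^t(\widehat S_c^{-1}-S_c^{-1})\,d(X_n-X)
$$

is $o_p(n^{-1/2})$ uniformly. To see this, approximate the asymptotically tight process $\sqrt n(\widehat S_c^{-1}-S_c^{-1})$ by step functions. Then use that $X_n-X$ tends to zero uniformly and has variation $O_p(1)$ in $t$. The same argument applies to the bootstrap version.

The bootstrap central limit theorem for Donsker classes and the bootstrap delta method (van der Vaart, 1998, Theorems 23.7 and 23.9) now show that $\sqrt n(\xi_n-\xi)$ and its bootstrap version have the same tight Gaussian limit. Consequently $\widehat c_n=O_p(1)$ and

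$$
\liminf_nP(\sqrt n\Delta_n\le\widehat c_n+\varepsilon_0)\ge1-\alpha.
$$

Coverage follows from $d_n(\theta_0)\le\Delta_n$. Every $\theta\in\mathcal C_n$ satisfies $d(\theta,\theta_0)\le\Delta_n+n^{-1/2}(\widehat c_n+\varepsilon_0)$, so Proposition 1 gives the second assertion. ∎

### A.6 Proof of Theorem 2

(a) Take a relation (2) with $|h|=1$. By Lemma 3, we may choose $a$ and $b$ right-continuous and locally of bounded variation. Reading (2) along paths with $A(\tau,z)\to\bar y$ shows that $a$ has bounded variation near $\bar y$. Extend both functions as constants to the right.

Near zero, $a\circ\varphi-a=r_\varphi^h$. By (6), the variation of $a$ on $[\varphi^{j+1}(\varepsilon),\varphi^j(\varepsilon)]$ is bounded in $j$. Hence $\sup_y\mathrm{TV}(a,[y,2y])<\infty$. Reading (2) along one path gives the same bound for $b$.

For small $\eta$, put $a_\eta(y)=\eta^{-1}\int_{y+\eta}^{y+2\eta}a(x)\,dx$, and define $b_\eta$ likewise. These functions have Lipschitz constants $O(1/\eta)$ and supremum norms $O\{\log(1/\eta)\}$. Since $|a_\eta(y)-a(y)|\le\mathrm{TV}(a,[y,y+2\eta])$,

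$$
\int_0^\infty(a_\eta-a)^2\,dy\lesssim\int_0^\eta\log^2(3\eta/y)\,dy+\eta\,\mathrm{TV}(a,[\eta,\infty))\lesssim\eta\log(1/\eta).
$$

The same holds for $b$. Thus $e_\eta(t,z)=h^Tz(t)-a_\eta\{A(t,z)\}-b_\eta(t)$ satisfies $\int_0^\tau e_\eta^2\,dt\lesssim\eta\log(1/\eta)$, uniformly on $\mathcal Z$.

Let $s=c_1\eta$, and define

$$
\beta_s=\beta_0+sh,\qquad\lambda_s=\lambda_0e^{-sb_\eta},\qquad\mathcal G_s=\mathcal G_0\circ\psi_s^{-1},\qquad\psi_s(y)=\int_0^ye^{sa_\eta(x)}\,dx.
$$

Moving the factor $\Lambda_s(\tau)=1+o(1)$ into the link restores the normalization without changing the mean. For small $c_1$ and $\eta$, the resulting parameter lies in $\Theta$. It tends to $\theta_0$ as $\eta\to0$.

Its mean is $\mathcal G_0(Y)$, where $Y(0)=0$ and, with dots denoting time derivatives,

$$
\dot Y=\dot A\,\exp\bigl[s\,e_\eta+s\{a_\eta(A)-a_\eta(Y)\}\bigr].
$$

The exponent tends to zero uniformly, and $sa_\eta$ has a bounded Lipschitz constant. Hence $|\dot Y-\dot A|\lesssim s|e_\eta|+|Y-A|$. Gronwall's inequality and the Lipschitz continuity of $\mathcal G_0'$ give

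$$
\int_0^\tau\{\mathcal G_0'(Y)\dot Y-\mathcal G_0'(A)\dot A\}^2\,dt\lesssim s^2\eta\log(1/\eta).
$$

Both rates are bounded away from zero. For conditionally Poisson processes, the Kullback–Leibler divergence between the two samples is therefore $\lesssim n\eta^3\log(1/\eta)$.

Take $\eta=c_2(n\log n)^{-1/3}$ with $c_2$ small. By Pinsker's inequality, the total variation distance is at most $1/2$. Every estimator then has error at least $s/2$ with probability at least $1/4$ under one of the two laws.

(b) We use only early events, following the idea of Honoré (1990). With $\eta=n^{-1/3}$, maximize the concave function

$$
(\gamma,\beta)\mapsto\frac1{n\eta}\sum_i\Bigl[\int_0^\eta\{\gamma+\beta^TZ_i(t)\}\,d\widehat N_i(t)-\int_0^\eta e^{\gamma+\beta^TZ_i(t)}\,dt\Bigr].
$$

At the true $\beta$ and $\gamma=\log\{\mathcal G'(0)\lambda(0)\}$, the marginal rate on $[0,\eta]$ is $e^{\gamma+\beta^TZ(t)}\{1+O(\eta)\}$. With true weights, the gradient at this point has mean $O(\eta)$ and, by M3), variance $O\{1/(n\eta)\}$. Estimating the weights adds $O_p(n^{-1/2})$.

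On the unit ball around this point, the negative Hessian dominates a positive multiple of $(n\eta)^{-1}\sum_i\int_0^\eta(1,Z_i(t))^{\otimes2}\,dt$. This matrix converges in probability to $E(1,Z(0))^{\otimes2}$, which is positive definite. Concavity gives the error $O_p(n^{-1/3})$. All bounds are uniform. ∎

### A.7 Proof of Theorem 3 and the Delayed Treatment Example

If (4) holds, differentiating in $t$ and taking logarithms gives (2) with $h=\beta_0$.

Conversely, suppose that (2) holds. Lemma 3 and the nonsingularity of $\operatorname{cov}\{Z(0)\}$ show that $h$ is a multiple of $\beta_0$, so we may take $h=\beta_0$. Let $\Psi$ be a primitive of $e^{-a}$. Then $d\Psi\{A(t,z)\}=e^{b(t)}\,d\Lambda_0(t)$, and hence

$$
\Psi\{A(t,z)\}=H_1(t)+B(z)\qquad(z\in\mathcal Z,\ 0<t<\tau),
$$

for some function $B$ and a primitive $H_1$ of $e^b\lambda_0$.

For every word, $\Psi\circ w-\Psi$ is therefore a constant $\chi(w)$ near zero. For $w\in\mathcal W$, monotonicity gives $\chi(\varphi)\le\chi(w)\le0$. By Lemma 2(c), $\chi=\kappa q$, and $\kappa>0$ because $\chi(\varphi)<0$. Thus $B(z)-\kappa\beta_0^Tz(0)$ is a constant, which we absorb into $H_1$. Equation (4) follows with $H=H_1/\kappa$ and $g(x)=\mathcal G_0\{\Psi^{-1}(\kappa x)\}$. ∎

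In the delayed treatment example, $\beta_2=0$ makes the linear predictor time-fixed, so an additive relation exists. Now let $\beta_2\ne0$, and suppose that (2) holds with $h=(h_1,h_2)$.

The conditional law of $Z$ given $S>\tau$ satisfies M4) and M5). Applying Lemma 3 to this law gives $h_1=\kappa\beta_1$. Its last assertion then shows that $a(y)-\kappa\log y$ and $-b(t)-\kappa\log\Lambda_0(t)$ equal the same constant on the range of the untreated subjects.

For a subject with $S<\tau$ and almost all $t$ slightly larger than $S$, (2) now reads

$$
h_2=\kappa\log\bigl[1+(e^{\beta_2}-1)\{1-\Lambda_0(S)/\Lambda_0(t)\}\bigr].
$$

The logarithm is strictly monotone in $t$. Hence $\kappa=0$ and $h=0$. ∎
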